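# A Decidability Dichotomy for Union-like Preservation Properties of Constant-free TGDs

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear, guarded and frontier-guarded tuple-generating dependencies (TGDs) are each preserved under some way of taking unions of models. We ask which ways of taking unions force conjunctive query answering to be decidable. An operation is specified by the regions of the Venn diagram of the models that may be inhabited, and by whether the models are unrelated, agree on their overlaps, or are copies of one model. For constant-free TGDs over arbitrary (possibly infinite) structures, we classify all sets of such operations by an explicit condition on the diagrams. If the condition holds, every preserved finite set of TGDs is equivalent to a finite set of clique-frontier-guarded TGDs or of *Sperner TGDs*, which are defined by a three-coloring property. Query answering is then decidable, with polynomial data complexity. If the condition fails, fact entailment is undecidable for a fixed preserved set. We also show that, among such TGDs, gluing two copies of a model characterizes clique-frontier-guardedness up to equivalence.

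## 1 Introduction

Tuple-generating dependencies (TGDs), or existential rules, serve both as database constraints and as ontology axioms. Query answering under them is undecidable in general. It becomes decidable under syntactic restrictions such as linearity, guardedness [Calì et al., 2012a] and frontier-guardedness [Baget et al., 2011].

Zhang, Zhang and Jiang [2020] associated these three restrictions with preservation under three operations on models: unions, disjoint unions and isomorphic unions. They suggested that union-like preservation explains the good behavior of guarded languages, and that it might lead to new ones.

Their work, like the later characterizations of Console et al. [2021] and Calautti et al. [2025], starts from a language and looks for its closure properties. To test the suggestion one has to go the other way. *Which union-like preservation properties force query answering to be decidable?* Models can overlap in infinitely many patterns, and these give infinitely many languages. In some patterns no model has an element of its own. The usual argument, which completes each part of a rule body to a model and glues the results, is then unavailable, because a witness added to one model must be added to another.

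We answer the question for all operations given by a Venn diagram together with one of three modes: the models are unrelated, agree on their overlaps, or are copies of one model. Throughout, TGDs contain neither constants nor equality. Preservation, equivalence and entailment refer to all structures, finite or infinite.

Two constructions account for all the decidable cases. The first glues two copies of a model, and characterizes clique-frontier-guarded TGDs (Theorem 6). The second arranges models around a hollow triangle. It preserves cross products, which escape every frontier-guarded language. We show that it still forces equivalence to TGDs satisfying a condition in the spirit of Sperner's lemma (Theorem 9). Any set of operations either enforces preservation under one of the two constructions, or preserves every TGD with a connected three-variable body (Theorem 13). Query answering is decidable in the former case and undecidable in the latter (Theorem 14).

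## 2 Preliminaries

### 2.1 Notations and Conventions

Signatures are finite and consist of relation symbols of positive arity. A *structure* $\mathcal A$ has a possibly empty domain $A$ and a set of facts. Substructures are induced, and $\mathcal A|_X$ is the one induced by $X$. Two distinct elements are *adjacent* if they occur in a common fact. The *union* of structures is obtained by uniting their domains and their facts.

A *query* is a finite conjunction of relational atoms. Its terms are *variables*, which are existentially quantified, and *parameters*, which are elements of the structure under discussion and are read as constants. A *match* is a homomorphism from a query to a structure that fixes the parameters.

A *complex* is a finite set of vertices with a family of subsets, called *faces*, that contains all singletons and is closed under subsets. Adjacency and connectedness refer to the two-element faces, or *edges*. A map between complexes is *simplicial* if it sends faces to faces. The complex of a query has its terms as vertices, and the sets of terms occurring together in an atom as faces.

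A *coloring* of a complex is a map $c$ from its vertices to $\mathbb Z/3\mathbb Z$ under which no face receives all three colors. An integer-valued function is *level* on a set if its values there differ by at most one. A *height function* for $c$ is an integer-valued function on the vertices that is congruent to $c$ modulo 3 and level on every face. A complex is *Sperner over* a set $F$ of vertices if every coloring has a height function that is also level on $F$.

### 2.2 Existential Rule Languages

A *TGD* is a sentence
$$\forall\vec x\,\forall\vec z\,\bigl(\phi(\vec x,\vec z)\rightarrow\exists\vec y\,\psi(\vec x,\vec y)\bigr),$$
where the *body* $\phi$ and the *head* $\psi$ are nonempty conjunctions of relational atoms over variables. The *frontier* $\vec x$ consists of the universal variables of the head, all of which must occur in the body. A TGD is

- *guarded* (*frontier-guarded*) if some body atom contains all body (frontier) variables;
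- *clique-frontier-guarded* if any two frontier variables occur together in a body atom;
- *triguarded* if it is guarded or its body has at most two variables;
- *Sperner* if the complex of its body is Sperner over its frontier.

The last condition is decidable, since a coloring determines its height functions up to a shift on each component.

A *chase step* takes a match of a body and adds the head, with fresh elements (*nulls*) for $\vec y$. We use the following standard facts about a set $\Sigma$ of TGDs (see [Fagin et al., 2005] for the chase).

If $\mathcal N$ arises from $\mathcal D$ by chase steps, every homomorphism from $\mathcal D$ to a model of $\Sigma$ extends to $\mathcal N$. If $\mathcal N$ is itself a model, then a query with parameters in $D$ is true in $\mathcal N$ iff $\mathcal D$ *entails* it, that is, iff it follows from $\Sigma$ and the facts of $\mathcal D$. A fair chase yields such a model $\mathrm{ch}(\mathcal D)$.

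If $\Sigma\vDash\chi\rightarrow Q$ for queries $\chi,Q$ with $Q$ nonempty, then $\chi$ is nonempty and contains all parameters of $Q$. The implication can therefore be read as a TGD.

Finally, the empty structure is a model. Models are closed under retracts, under adding isolated elements, and under preimages by surjections that preserve and reflect facts (*strictly-homomorphic preimages*).

**Lemma 1.** *Let $S$ be a complex. In (c)–(f), assume that $S$ is Sperner over $F$.*

- *(a) If every coloring of $S$ uses at most two colors, $S$ is Sperner over its whole vertex set.*
- *(b) If $X$ induces a connected subcomplex and receives at most two colors, every height function is level on $X$.*
- *(c) Every union of components of $S$ is Sperner over every subset of $F$ that it contains.*
- *(d) Identifying two vertices that are adjacent, or are both in $F$, yields a complex that is Sperner over the image of $F$.*
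- *(e) If the vertices common to $S$ and $S'$ form a face $X$ of $S$, and $S'$ is Sperner over $X$, then $S\cup S'$ is Sperner over $F$.*
- *(f) If distinct $u,v\in F$ are not adjacent, they lie in different components and $F=\{u,v\}$.*

*Proof.* For (a), represent the two colors by consecutive integers. For (b), heights change by at most one along edges and avoid the missing residue. For (c), extend a coloring to the other components by a constant. For (d), pull a coloring back to $S$. The two vertices get congruent heights that differ by at most one, hence equal heights. For (e), two functions that are level on $X$ and congruent modulo 3 differ there by a constant multiple of 3, so the two height functions can be aligned.

For (f), give $u$ the value 0, $v$ the value 2 and all other vertices the value 1. This is both a coloring and a height function for it. If $u,v$ were in one component, their heights would always differ by 2. If $F$ had a third vertex, it would receive three colors. ∎

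**Example 2.** Triguarded TGDs are Sperner by (a) and (c). So is every frontier-guarded TGD whose body has a simply connected complex, such as a triangulated disc. Indeed, a coloring prescribes a height difference on each edge, and these differences sum to zero around each triangular face, hence around every cycle. Transitivity is not Sperner, by (f).

### 2.3 Union-like Operations

An *operation* consists of a nonempty index set $I$, a set of nonempty subsets of $I$ called *cells*, and a *mode*. A family $(\mathcal A_i)_{i\in I}$ *fits* the operation if $\{i:a\in A_i\}$ is a cell for each element $a$ of its union, and the condition of the mode holds:

- *free*: no further condition;
- *coherent*: any two members have the same facts on their common elements;
- *isomorphic*: some map from the union to a structure $\mathcal A$ restricts to an isomorphism from each member onto $\mathcal A$.

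A set of TGDs is *preserved* under the operation if the union of every fitting family of its models is a model. It is preserved under a set of operations if it is preserved under each of them.

The unions and the disjoint unions of Zhang et al. [2020] are the free and the coherent operation with two indices and all cells. Their isomorphic unions are unions of families in the isomorphic mode.

**Example 3.** For $n\ge2$, let $\rho_n$ have the variables $x_0,\dots,x_n$, one $n$-ary body atom on each set of $n$ variables, and the head $P(x_0)$. Then $\rho_n$ is preserved under coherent unions of $n$ models. For if each member missed an element of a match, one atom would contain all the missed elements and lie in no member.

However, the body of $\rho_n$, which violates $\rho_n$, is a coherent union of $n+1$ models with one fact each. So operations define infinitely many different languages.

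Guarded TGDs are preserved under all coherent unions, so $\rho_2$ is not equivalent to a set of them. Thus the characterization of guarded TGDs in the arXiv version of [Zhang et al., 2020], which is stated for pairs of models, needs larger families. We do not use it.

## 3 Model-theoretic Characterizations

We first study two particular constructions and then compare every operation with them.

### 3.1 Clique-frontier-guarded TGDs

For $X\subseteq A$, the *double* $\mathcal A\oplus_X\mathcal A$ consists of two copies of $\mathcal A$ glued along $X$. A set of TGDs is *preserved under doubling* if all doubles of its models are models. It is preserved under *doubling over submodels* if this holds whenever $\mathcal A|_X$ is also a model.

**Proposition 4.** *Every clique-frontier-guarded TGD is preserved under doubling.*

*Proof.* A match of the body sends the frontier into one of the two copies. Fold the double onto that copy and apply the TGD there. ∎

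**Example 5.** The cross product $P(x)\wedge P(y)\rightarrow E(x,y)$ is not preserved under doubling. Take the model $\{P(a),E(a,a)\}$ and $X=\emptyset$.

**Theorem 6.** *For a finite set $\Sigma$ of TGDs, the following are equivalent:*

1. *$\Sigma$ is equivalent to a finite set of clique-frontier-guarded TGDs;*
2. *$\Sigma$ is preserved under doubling;*
3. *$\Sigma$ is preserved under doubling over submodels.*

*Proof.* By Proposition 4, only $3\Rightarrow1$ needs an argument. Link two atoms of a query if they share a variable, and call the resulting components *pieces*.

*Claim.* Suppose a possibly infinite structure $\mathcal D$ entails $Q$. Then elements of $D$ can be substituted for some variables of $Q$ so that the result is still entailed, and the parameters of each of its pieces are pairwise adjacent in $\mathcal D$.

We use induction on the number of variables, for all $\mathcal D$ at once. Pieces can be treated separately, so let $Q$ be a single piece. If some match of $Q$ in $\mathrm{ch}(\mathcal D)$ sends a variable into $D$, we substitute its value and use the induction hypothesis. Assume that no match does so. We derive a contradiction from the existence of distinct parameters $u,v$ of $Q$ that are not adjacent in $\mathcal D$.

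Using fresh nulls at each stage, define
$$\mathcal D_0=\mathcal D,\qquad X_i=D_i\setminus\{u,v\},\qquad \mathcal D_{i+1}=\mathcal D_i\cup\mathrm{ch}\bigl(\mathrm{ch}(\mathcal D_i)|_{X_i}\bigr).$$
Let $\mathcal D'=\bigcup_i\mathcal D_i$, $X=\bigcup_iX_i$ and $\mathcal A=\mathrm{ch}(\mathcal D')$. These have three properties.

(i) $\mathcal A|_X$ is a model. Any finitely many of its facts belong to $\mathrm{ch}(\mathcal D_i)|_{X_i}$ for some $i$. They therefore lie in the model added at stage $i+1$, which is contained in $\mathcal A|_X$.

(ii) No match of $Q$ in $\mathcal A$ sends a variable into $D$. Indeed, the identity on $D$ extends, stage by stage, to a homomorphism $\mathcal A\rightarrow\mathrm{ch}(\mathcal D)$.

(iii) In $\mathcal D'$, the element $u$ is adjacent only to elements of $D$.

By (i), $\mathcal A\oplus_X\mathcal A$ is a model. Since $u,v$ are not adjacent in $\mathcal D$, we can map $\mathcal D$ into this model with $v$ in the second copy and all other elements in the first. So $Q$ holds there with $u$ and $v$ on different sides. As $Q$ is a single piece and no fact crosses between the sides, some variable $y$ takes a value $w\in X$. Folding the double shows that $\mathcal D'$ entails $Q[w/y]$.

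Apply the induction hypothesis to $\mathcal D'$ and $Q[w/y]$. By (ii), all substituted elements, including $w$, lie outside $D$. Since $Q$ was a single piece, every piece of the result contains a substituted element. Some piece contains $u$, so $u$ is adjacent in $\mathcal D'$ to an element outside $D$. This contradicts (iii) and proves the claim.

Now take a TGD of $\Sigma$, with its body as $\mathcal D$ and its head as $Q$. Each piece $Q'$ supplied by the claim gives a clique-frontier-guarded consequence $\mathcal D\rightarrow Q'$ of $\Sigma$. Together these imply the given TGD. ∎

### 3.2 Sperner TGDs

A set of TGDs is *preserved under triangle unions* if a structure is a model whenever its domain splits into three possibly empty parts such that

- no fact meets all three parts, and
- each part, and each union of two parts, induces a model.

**Proposition 7.** *Every triguarded TGD is preserved under triangle unions.*

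*Proof.* A match of its body meets at most two parts. ∎

The next example shows that the languages met so far do not suffice to describe this property.

**Example 8.** Let $\sigma$ be
$$T(w,x,y)\wedge T(w,y,z)\wedge T(w,x,z)\rightarrow R(x,y,z).$$
If a match met all three parts, so would one of its atoms. Hence $\sigma$ and the cross product of Example 5 form a set that is preserved under triangle unions, though not under doubling. In the body of $\sigma$, the elements of any fact induce a model of this set, and so do any two elements. The body thus satisfies all triguarded consequences of the set, yet violates $\sigma$.

**Theorem 9.** *Every finite set of TGDs that is preserved under triangle unions is equivalent to a finite set of Sperner TGDs.*

The converse fails for $E(x,y)\wedge E(y,z)\rightarrow P(y)$, and will not be needed.

For the proof, fix a finite set $\Sigma$ preserved under triangle unions. Let $\Sigma'$ be the set of all Sperner TGDs that it implies. We first show that the chase can be confined to certain local steps, and then trace these steps backwards.

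Let $F$ be a set of elements containing the parameters of a query. The query is *Sperner over $F$* if its complex, with the elements of $F$ added as vertices, is Sperner over $F$. A *Sperner query* is one that is Sperner over its own set of parameters. By Lemma 1(d), identifying parameters of a Sperner query gives a Sperner query.

For a finite structure $\mathcal D$, let $K(\mathcal D)$ be the complex on $D$ whose faces are the sets $F$ such that some query that is Sperner over $F$ is true in $\mathcal D$. This family is closed under subsets, since parameters can be turned into variables. It contains the set of elements of each fact. The empty query shows that it contains every set of at most two elements.

A *located chase* of $\mathcal D$ is a chase sequence $\mathcal D=\mathcal L_0,\mathcal L_1,\dots$ with union $\mathcal N$, together with a map $p:N\rightarrow D$ that fixes $D$. It is built as follows. Call a match of a body *local* if $p$ maps its image onto a face of $K(\mathcal D)$. Each step applies one local match, and $p$ sends the new nulls to an element of that face. Every local match is eventually applied. Note that $p$ maps every fact of $\mathcal N$ onto a face.

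**Lemma 10.** *Let $S$ be a complex that is Sperner over $F\subseteq D$, and let $f:S\rightarrow K(\mathcal D)$ be simplicial and fix $F$. Let $Q$ be a query with parameters in $F$ whose complex is contained in $S$. Suppose $Q$ has a match $\mu$ in $\mathcal N$ with $p\mu=f$ on the terms of $Q$. Then $\Sigma'\vDash\chi\rightarrow Q$ for some query $\chi$ that is Sperner over $F$ and true in $\mathcal D$.*

*Proof.* It suffices to obtain $\Sigma\vDash\chi\rightarrow Q$, because this implication is trivial or is a Sperner TGD by Lemma 1(c). We regard the vertices of $S$ outside $F$ as variables, and use induction on the least $j$ such that $\mu$ is a match in $\mathcal L_j$.

Let $j=0$. Identify adjacent vertices with the same $f$-value for as long as possible, in both $S$ and $Q$. This never identifies two elements of $F$. It keeps $S$ Sperner over $F$ by Lemma 1(d), and the new query implies the old one. Now $f$ is injective on faces.

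For each face $X$ of $S$, take a query that is Sperner over $f(X)$ and true in $\mathcal D$. Rename its parameters to the corresponding vertices of $X$, and give it fresh variables. Let $\chi$ be the conjunction of $Q$ and all these queries. It implies $Q$, and $f$ extends to a match of it in $\mathcal D$.

Take a coloring of the complex of $\chi$ with $F$ added, and extend it arbitrarily to the remaining vertices of $S$. Each face $X$ receives at most two colors, because of the query attached to it. So we have a coloring of the union of $S$ and the attached complexes. That union is Sperner over $F$ by Lemma 1(e), which gives the required height function.

Let $j>0$. Suppose step $j$ matched a body onto the set $B$ of facts and added the set $H$ of facts. Call an atom of $Q$ *new* if $\mu$ does not map it to a fact of $\mathcal L_{j-1}$. Split the new atoms into components, connected through shared terms. For each component $P$, do the following.

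1. Add the set of terms of $P$ to $S$ as a face.
2. Identify the terms of $P$ that have the same $\mu$-value.
3. These terms now correspond to distinct elements of $B\cup H$. Add fresh variables for the other elements of $B\cup H$, and make the whole copy a face.
4. In $Q$, replace $P$ by the copy of $B$.

The complex stays Sperner over $F$: in step 1 by Lemma 1(b), in step 2 by (d), and in step 3 by (a), (c) and (e). Since $p$ maps the elements of $B\cup H$ onto a face, $f$ extends simplicially by using $p$ on each copy. The resulting query $Q'$ has a match in $\mathcal L_{j-1}$ compatible with this extension.

A term that $\mu$ sends to a null of step $j$ is a variable occurring only in new atoms, so it does not occur in $Q'$. Applying the TGD of step $j$ to each copy of $B$ therefore shows $\Sigma\vDash Q'\rightarrow Q$. The induction hypothesis for $Q'$ completes the proof. ∎

**Lemma 11.** *For every finite structure $\mathcal D$, the following hold.*

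1. *The result $\mathcal N$ of a located chase is a model of $\Sigma$.*
2. *If $\mathcal D$ entails a Sperner query $Q$, then $\Sigma'\vDash\chi\rightarrow Q$ for some Sperner query $\chi$ that is true in $\mathcal D$ and whose parameters are among those of $Q$.*

*Proof.* (1) We show by induction on $|Y|$ that $p^{-1}(Y)$ induces a model for every $Y\subseteq D$. If $Y$ is a face, all matches in $p^{-1}(Y)$ are local, and their nulls stay in $p^{-1}(Y)$.

Otherwise, the subcomplex of $K(\mathcal D)$ induced by $Y$ is not Sperner over $Y$, for Lemma 10 with the empty query would make $Y$ a face. By Lemma 1(a), it has a coloring that uses all three colors. Pulling the coloring back along $p$ splits $p^{-1}(Y)$ into three parts, and no fact meets all three. Each part, and each union of two parts, is the preimage of a proper subset of $Y$ and so induces a model. Preservation under triangle unions applies.

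(2) By (1), $Q$ has a match $\mu$ in $\mathcal N$. Apply Lemma 10 to the complex of $Q$, with $f=p\mu$. ∎

It remains to pass from Sperner queries to arbitrary ones. Let $\Theta$ be a conjunction of Sperner queries with pairwise disjoint sets of variables. For a set $W$ of elements, write $\exists W\Theta$ for the result of turning the parameters in $W$ into variables. A query has *rank at most $n$* if it has this form with $|W|\le n$, and the variables coming from $W$ are then its *outer* variables. Single atoms are Sperner, so a query with $n$ variables has rank at most $n$.

**Lemma 12.** *Suppose a finite structure $\mathcal D$ entails a query $Q$ of rank at most $n$. Then $\Sigma'\vDash Q'\rightarrow Q$ for some query $Q'$ of rank at most $n$ that is true in $\mathcal D$ and whose parameters are among those of $Q$.*

*Proof.* We use induction on $n$, for all $\mathcal D$ at once. Let $P$ be the set of parameters of $Q$, and fix a located chase of $\mathcal D$. By Lemma 11(1), $Q$ has a match in $\mathcal N$. Substitute its values for the outer variables. This gives a conjunction $\Theta$ of Sperner queries that is true in $\mathcal N$ and has parameters in $P\cup W$, where $W\subseteq N\setminus P$ and $|W|\le n$. Moreover, $\exists W\Theta$ implies $Q$.

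For every pair $\Theta,W$ of this kind, we find a query of rank at most $n$ with parameters in $P$ that is true in $\mathcal D$ and implies $\exists W\Theta$ under $\Sigma'$. We use a second induction, on the least $j$ with $W\subseteq L_j$.

Since $\mathcal N$ is a model obtained from $\mathcal L_j$ by chase steps, $\mathcal L_j$ entails $\Theta$. By Lemma 11(2) for the finite structure $\mathcal L_j$, we may assume that every conjunct is true in $\mathcal L_j$. By Lemma 1(c), we may assume that every conjunct has a connected complex. By Lemma 1(f), the parameters of each conjunct are then pairwise adjacent in $\mathcal L_j$.

If $j=0$, then $\exists W\Theta$ is true in $\mathcal D$ and we are done. Otherwise let $W_1=W\cap L_{j-1}$ and $W_2=W\setminus W_1$.

*Case 1: $W_1\ne\emptyset$.* The query $\exists W_2\Theta$ has rank at most $|W_2|<n$. It is true in $\mathcal N$ and has parameters in $L_{j-1}$, so $\mathcal L_{j-1}$ entails it. The first induction gives a query of rank at most $|W_2|$, with parameters in $P\cup W_1$, that is true in $\mathcal L_{j-1}$ and implies $\exists W_2\Theta$ under $\Sigma'$.

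Substitute for its outer variables their values in $\mathcal L_{j-1}$. We obtain a pair $\Theta',W'$ of the same kind with $W'\subseteq L_{j-1}$, $|W'|\le|W_1|+|W_2|\le n$ and $\Sigma'\vDash\exists W'\Theta'\rightarrow\exists W\Theta$. The second induction applies.

*Case 2: $W_1=\emptyset$.* Now $W$ consists of nulls of step $j$. Let $\Theta_1$ consist of the conjuncts that mention $W$, and let $F$ be the set of their parameters in $P$. Each element of $F$ is adjacent in $\mathcal L_j$ to a null of step $j$, so it lies in the image of the match applied at that step. Hence $p(F\cup W)$ is a face of $K(\mathcal D)$.

Let $S$ consist of the face $F\cup W$ and the complexes of the conjuncts of $\Theta_1$. It is Sperner over $F$ by Lemma 1(a), (c) and (e). A match of $\Theta_1$, extended by the identity on $W$ and followed by $p$, is simplicial on $S$. By Lemma 10, $\exists W\Theta_1$ is implied under $\Sigma'$ by a query that is Sperner over $F$ and true in $\mathcal D$.

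The other conjuncts have parameters in $P$ and are entailed by $\mathcal D$, so Lemma 11(2) applies to them. The conjunction of the queries obtained has rank 0 and is as required. ∎

*Proof of Theorem 9.* Take a TGD of $\Sigma$, with its body as $\mathcal D$ and its head as $Q$. By Lemma 12 it follows from $\Sigma'$. By compactness, a finite subset of $\Sigma'$ is equivalent to $\Sigma$. ∎

### 3.3 Arbitrary Operations

Call an operation *guarding* if one of the following holds:

- it is free, and some cell contains two indices;
- it is isomorphic, and $I$ has two different partitions into cells;
- it is coherent, and there are cells $C_0,C_1,C_2$ with
$$C_0\cap C_1\ne\emptyset,\qquad C_1\cap C_2\ne\emptyset,\qquad C_0\cap C_1\cap C_2=\emptyset .$$

**Theorem 13.** *Let $\Omega$ be a set of operations.*

1. *Suppose $\Omega$ contains a guarding operation. Then either every finite set of TGDs preserved under $\Omega$ is equivalent to a finite set of clique-frontier-guarded TGDs, or every such set is equivalent to a finite set of Sperner TGDs.*
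2. *Otherwise, every TGD whose body is connected and has at most three variables is preserved under $\Omega$.*

*Proof.* (1) Fix a guarding operation, and let $\Sigma$ be preserved under it. By Theorems 6 and 9, it suffices to derive preservation under doubling over submodels or under triangle unions, with the choice depending only on the operation. In the first three cases, $\mathcal A$ and $\mathcal A|_X$ are models.

*Free.* Let a cell $C$ contain $i$ and another index. Extend each of the two copies in $\mathcal A\oplus_X\mathcal A$ to the whole domain by isolated elements. Use the first for $i$, the second for the other indices of $C$, and the empty structure outside $C$. This family fits, and its union is the double.

*Isomorphic.* There are partitions $\Pi,\Pi'$ of $I$ into cells, and indices $i,j$ that share a block of $\Pi$ but not of $\Pi'$. Let $\mathcal A_l$ be the copy of $\mathcal A$ in which $a$ is renamed $(a,C)$. Here $C$ is the block of $l$ in $\Pi$ if $a\in X$, and in $\Pi'$ otherwise. This family fits, so its union is a model. Also, $\mathcal A_i\cup\mathcal A_j$ is the double.

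Map $\mathcal A_l$ onto $\mathcal A_i$ if $l$ and $i$ share a block of $\Pi'$, and onto $\mathcal A_j$ otherwise, keeping first coordinates. These maps agree on overlaps and form a retraction onto the double.

*Coherent, with $C_0\cap C_2=\emptyset$.* Take disjoint sets $V_0,V_1,V_2$, where $V_0,V_2$ are copies of $A$ and $V_1$ is a copy of $X$. Declare a tuple to be a fact if it lies within $V_0\cup V_1$ or within $V_1\cup V_2$ and projects to a fact of $\mathcal A$. Let $\mathcal A_l$ be the substructure induced by the parts $V_m$ with $l\in C_m$.

Each member is empty, a copy of $\mathcal A|_X$, or a strictly-homomorphic preimage of $\mathcal A$, so it is a model. The family fits and covers all facts. Sending every copy of an element of $X$ to its copy in $V_1$ retracts the union onto the double.

*Coherent, with $C_0\cap C_2\neq\emptyset$.* Given a triangle union with parts $V_0,V_1,V_2$, define $\mathcal A_l$ in the same way. Every member consists of at most two parts, and every two parts form a member. So this is a fitting family of models whose union is the given structure.

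(2) Consider a fitting family of models for an operation that is not guarding. In the free mode, its members are pairwise disjoint. In the isomorphic mode, the preimages of each $a\in A$ determine a partition of $I$ into cells. All these partitions coincide, so any two members are equal or disjoint. In both modes, a match of a connected body lies in one member.

In the coherent mode, list the elements of the match as $a_0,a_1,a_2$, with repetition if necessary, so that $a_1$ is equal or adjacent to each of the others. Their cells satisfy $C_0\cap C_1\ne\emptyset$ and $C_1\cap C_2\ne\emptyset$. As the operation is not guarding, some member contains all three elements. By coherence it contains all facts on them. In every mode, the head is thus satisfied within one member. ∎

## 4 Application: Decidability of Query Answering

*Query answering* asks whether a finite structure entails a query under a finite set of TGDs. For *data complexity*, the signature, the TGDs and the query are fixed, apart from the values of the parameters.

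**Theorem 14.** *Let $\Omega$ be a set of operations. If $\Omega$ contains a guarding operation, then one algorithm decides query answering for all finite sets of TGDs preserved under $\Omega$, and the data complexity is in PTime. Otherwise, entailment of facts is undecidable for a fixed finite set of TGDs preserved under $\Omega$.*

Preservation is an assumption on the input, which the algorithm does not check.

The positive part rests on the shape of the chase. Call a complex *constructible* if it arises from a single face by steps of two kinds. A *vertex step* adds a face made of an existing face and some new vertices. An *edge step* joins two nonadjacent vertices. Recall that a *tree decomposition* of a complex is a tree of vertex sets (*bags*) such that each face lies in a bag, and the bags containing any given vertex form a subtree.

**Lemma 15.** *Let $f:S\rightarrow Y$ be simplicial, with $Y$ constructible. Suppose that $S$ is Sperner over $\emptyset$, or that $Y$ is built without edge steps. Then $S$ has a tree decomposition each of whose bags is mapped by $f$ onto a face.*

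*Proof.* We use induction on the number of vertices of $S$. If the whole image of $f$ is a face, one bag suffices. Otherwise, consider the first step in the construction of $Y$ after which $f$ is simplicial. We find a connected vertex set $C$ such that $f(C)$ is a face and no component of $S-C$ has every vertex of $C$ as a neighbor.

If the step is a vertex step, some $x$ is mapped to a new vertex. Let $C$ consist of $x$ and its neighbors. It is mapped into the new face, and no vertex outside $C$ is adjacent to $x$.

If the step adds an edge $\{u,v\}$, some edge of $S$ is mapped onto it. Let $C$ be the component containing that edge in the subcomplex induced by $f^{-1}\{u,v\}$. Give color 0 to $C\cap f^{-1}(u)$, color 2 to $C\cap f^{-1}(v)$, and color 1 to all other vertices. This is a coloring, because a face containing colors 0 and 2 is mapped onto $\{u,v\}$ and so lies in $C$.

Take a height function. By Lemma 1(b), its values on $C$ are $3m-1$ and $3m$ for some $m$. Each component of $S-C$ has a constant height congruent to 1, which cannot be within one of both values. So $C$ is as required.

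For a component $E$ of $S-C$, let $C_E\subsetneq C$ be its set of neighbors. Let $S_E$ be the subcomplex induced by $E\cup C_E$, with $C_E$ added as a face. It has fewer vertices than $S$, and $f$ is simplicial on it.

If $S$ is Sperner over $\emptyset$, so is $S_E$. To see this, extend a coloring of $S_E$ to $S$ by a single color, taken from $C_E$ unless that set is empty. At most two colors occur outside $E$, so this is a coloring of $S$. Any height function for it is level on $C$ by Lemma 1(b), and hence restricts to a height function on $S_E$.

By induction each $S_E$ has a suitable decomposition. Attach each of them to the new bag $C$, at a bag containing $C_E$. ∎

The next two lemmas combine Lemma 15 with familiar translations. They are proved in the appendix.

**Lemma 16.** *Given a finite set of Sperner TGDs, or of clique-frontier-guarded TGDs, one can compute a finite set of triguarded TGDs to which its query answering problem reduces. The reduction keeps the query and takes polynomial time when the TGDs are fixed.*

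**Lemma 17.** *Query answering for triguarded TGDs is decidable, with data complexity in PTime.*

*Proof of Theorem 14.* Suppose $\Omega$ contains a guarding operation. Given $\Sigma$, search for a finite set of clique-frontier-guarded TGDs or of Sperner TGDs, together with a first-order proof of its equivalence to $\Sigma$. The search ends by Theorem 13(1). Then apply Lemmas 16 and 17.

Otherwise, take a finitely presented group with undecidable word problem [Boone, 1959]. After adding generators, it has a finite semigroup presentation with a generator $e$ for the identity, in which every relation has the form $ab=c$ for generators $a,b,c$. For each relation take
$$R_a(x,y)\wedge R_b(y,z)\rightarrow R_c(x,z),\qquad R_c(x,z)\rightarrow\exists y\,(R_a(x,y)\wedge R_b(y,z)).$$
This set is preserved under $\Omega$ by Theorem 13(2). A path from $s$ to $t$ that spells a nonempty word $w$ entails $R_e(s,t)$ iff $w=e$ in the group. Indeed, the TGDs simulate every replacement of $ab$ by $c$ or conversely, and the Cayley graph is a model. ∎

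The two decidable languages cannot be merged. Adding an atom $U(x,z)$ to the body of the first TGD above makes it frontier-guarded, and triguarded TGDs can make $U$ hold of all pairs of elements that occur in facts.

## 5 Conclusion and Related Work

For constant-free TGDs over arbitrary structures, an operation of the kind defined in Section 2.3 forces decidability exactly when it is guarding. This supports the proposal of Zhang et al. [2020] and marks its limits. Their three operations all enforce doubling, and the hollow triangle is the only further source of decidability. We have not treated constants, preservation in the finite, or combined complexity.

Console et al. [2021] and Calautti et al. [2025] characterize finite axiomatizability by given classes of existential rules and disjunctive existential rules, respectively. We know of no earlier classification that ranges over the operations. Splitting rule heads into pieces, as in Theorem 6, follows Bárány et al. [2018] and Zhang et al. [2020], who glue many copies of a model. Clique guards are due to Grädel [1999]. The decidability of clique-frontier-guarded TGDs already follows from that of clique-guarded negation [Bárány et al., 2015], and the name is used for Datalog by Amarilli et al. [2019].

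Guarded logic with cross products was studied by Bourhis et al. [2017] and, as the triguarded fragment, by Rudolph and Šimkus [2018] and Kieroński et al. [2026]. Conjunctive query answering is undecidable for that fragment as a whole. Lemma 17 concerns only its TGDs and is assembled from known tools, including the linearization of guarded rules [Gottlob et al., 2014]. Lemma 16 uses treeification in the sense of Bárány et al. [2014], and Lemma 10 adapts backward rewriting by pieces [Baget et al., 2011]. Height functions are the discrete form of a standard topological device, the lifting of maps from the circle to the line.

## A Appendix: Detailed Proofs

### A.1 Proof of Lemma 16

Let $\Sigma$ be the given set, and let $k$ bound the number of variables of each of its TGDs. Introduce an $m$-ary symbol $G_m$ for $1\le m\le k$. Let $\mathcal D^+$ expand $\mathcal D$ by making each $G_m$ true of all $m$-tuples.

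Define $\Sigma^+$ as follows. To each head, add $G_m$-atoms on all $m$-tuples of its variables, for every $m\le k$. For each connected component of the body, choose a tree decomposition in which no bag contains another, and add a $G$-atom on each bag. Include the resulting TGD for each of the finitely many choices.

*Claim.* The chase of $\mathcal D^+$ under $\Sigma^+$ is a model of $\Sigma$.

At any finite stage, let $Y$ be the complex whose faces are the subsets of $D$ and of the images of the heads applied so far. Every fact lies within a face, and $G_m$ holds of exactly the $m$-tuples that lie within a face.

The complex $Y$ is constructible. If the frontier of an applied TGD is pairwise adjacent in the original body, it lies in a bag, so its image is already a face. Otherwise $\Sigma$ is Sperner, and the frontier is a pair by Lemma 1(f). At most one edge step then makes its image a face. A vertex step adds the nulls.

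Every match of an original body is simplicial into $Y$. By Lemma 15, applied to each component, it is also a match of one of the enlarged bodies. This proves the claim.

Conversely, every model of $\Sigma$ becomes a model of $\Sigma^+$ when the $G_m$ are interpreted as full relations. So $\mathcal D$ under $\Sigma$ and $\mathcal D^+$ under $\Sigma^+$ entail the same queries of the original signature.

It remains to split each TGD of $\Sigma^+$. The frontier variables within one component are pairwise adjacent, so we can root the decomposition of the component at a bag containing them. Give every bag a fresh symbol. For a bag other than the root, its arguments are the variables shared with the parent. There is at least one, since the component is connected. For the root, its arguments are the frontier variables of the component, or one arbitrary variable of the bag if there are none.

Derive the atom of each bag from its $G$-atom, the body atoms within it, and the atoms of its children. These TGDs are guarded. For the root symbol $P$ of a component without frontier variables, also add $P(z)\wedge G_1(x)\rightarrow P(x)$.

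Finally, derive the head from the root atoms. In this TGD, apply the symbols of all components without frontier variables to one common variable, taken from the frontier if it is nonempty. The frontier lies in one component or is a pair, so this TGD is triguarded.

Every model of $\Sigma^+$ expands to a model of the new set, by interpreting the fresh symbols through the subqueries they abbreviate. Conversely, the chase of $\mathcal D^+$ under the new set satisfies $\Sigma^+$, since $G_1$ holds of all its elements. Entailment is therefore unchanged. ∎

### A.2 Proof of Lemma 17

We use two published results.

- Satisfiability is decidable for the equality-free triguarded fragment with constants, in which quantification must be guarded only over formulas with at least three free variables [Rudolph and Šimkus, 2018]. After a fresh guard is added to each head, this decides whether a finite structure entails a given fact or one-variable query under triguarded TGDs.
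- A finite set of TGDs in which no variable occurs twice in a body is sticky, so every conjunctive query has a computable first-order rewriting under it [Calì et al., 2012b].

Let $\Gamma$ be triguarded, and let $k\ge2$ bound the arities and the number of variables of each TGD. A *type* is a one-element structure, up to isomorphism. Given a set $\mathcal R$ of types, let $\mathcal B+\mathcal R$ be the disjoint union of $\mathcal B$ and the members of $\mathcal R$. Let $\mathrm{cl}(\mathcal B)$ be $\mathcal B$ together with all facts over $B$ entailed by $\mathcal B+\mathcal R$.

Start with the input $\mathcal D$ and $\mathcal R=\emptyset$, and repeat the following until nothing changes. For each substructure $\mathcal B$ of $\mathcal D$ with at most $k$ elements, add the facts of $\mathrm{cl}(\mathcal B)$ to $\mathcal D$, and add to $\mathcal R$ every type that maps homomorphically into $\mathrm{ch}(\mathcal B+\mathcal R)$. This takes polynomial time for fixed $\Gamma$. It adds only entailed facts, and all types in $\mathcal R$ map into $\mathrm{ch}(\mathcal D)$. From now on, $\mathcal D$ and $\mathcal R$ denote the final values.

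Call $\mathcal B$ *closed* if $1\le|B|\le k$, $\mathrm{cl}(\mathcal B)=\mathcal B$, and every type that maps into $\mathrm{ch}(\mathcal B+\mathcal R)$ belongs to $\mathcal R$. Nonempty substructures of closed structures are closed, and so are those of $\mathcal D$ with at most $k$ elements. Consider two ways of extending closed structures.

- (α) Let $\mathcal B$ be closed, and let a match of a body have image $B$. Add the head with fresh nulls and apply $\mathrm{cl}$, obtaining $\mathcal B'$.
- (β) Let $\mathcal B_1,\mathcal B_2$ be disjoint closed one-element structures. Put $\mathcal B'=\mathrm{cl}(\mathcal B_1\cup\mathcal B_2)$.

In (α), $\mathcal B'+\mathcal R$ maps into $\mathrm{ch}(\mathcal B+\mathcal R)$ fixing $B$. In (β), both types belong to $\mathcal R$, so $\mathcal B'+\mathcal R$ maps into $\mathrm{ch}(\mathcal B_i+\mathcal R)$ fixing $B_i$, for $i=1,2$. Thus $\mathcal B'$ is closed in both cases, and it has no new facts on $B$, respectively on $B_1$ or on $B_2$.

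Introduce a symbol $T_{\mathcal B}$ for each closed structure with an enumeration of its elements, up to isomorphism. Let $J$ contain the TGDs by which $T_{\mathcal B}(\vec x)$ implies the facts of $\mathcal B$ and the $T$-atoms of its enumerated nonempty substructures. For the instances of (α) and (β), respectively, add
$$T_{\mathcal B}(\vec x)\rightarrow\exists\vec y\,T_{\mathcal B'}(\vec x,\vec y),\qquad T_{\mathcal B_1}(x)\wedge T_{\mathcal B_2}(y)\rightarrow T_{\mathcal B'}(x,y).$$
Let $\mathcal D_J$ consist of the $T$-facts describing the nonempty substructures of $\mathcal D$ with at most $k$ elements.

*Claim.* $\mathcal D$ under $\Gamma$ and $\mathcal D_J$ under $J$ entail the same queries of the original signature.

For one direction, interpret $T_{\mathcal B}$ in $\mathrm{ch}(\mathcal D)$ by the set of homomorphisms from $\mathcal B$. Since all types in $\mathcal R$ map into $\mathrm{ch}(\mathcal D)$, this gives a model of $J$ containing $\mathcal D_J$. So every query entailed under $J$ is entailed under $\Gamma$.

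For the other direction, build a structure from $\mathcal D$, with its nonempty subsets of at most $k$ elements as initial *blocks*. Fairly apply (α) to the substructure induced by each match that lies within a block, and (β) to each pair of elements in no common block. Each result becomes a new block.

No step adds a fact within an existing block. Hence every block induces a closed structure, and every fact lies within a block. In the limit, every pair of elements also lies within a block. So every match of a triguarded body does, and the limit is a model of $\Gamma$. All its facts are produced by corresponding chase steps of $J$ from $\mathcal D_J$. This proves the claim.

No variable occurs twice in a body of $J$, so query answering under $J$ is decidable by first-order rewriting. For a fixed signature and fixed $\Gamma$, the set $J$ depends only on $\mathcal R$, which has finitely many possible values. The data complexity is therefore in PTime. ∎
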